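\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eqnref}[1]{Eq.~(\ref{#1})}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\F}{\mathrm{F}}

\title{\bf From a Difference of Squares to Task Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated client often draws its data from several tasks. The main theorem of \citet{salehi} says that, under squared loss and a shared feature second moment, the client's optimal adapter is the mixture-weighted average of the task optima. We prove this theorem at full strength from a single difference of squares. The difference between the task risks of two adapters is affine in the task optimum, so averaging over tasks gives existence, uniqueness, and the formula together. No derivative, matrix inverse, or completion of a square is needed. The ingredients are classical, and the saving over the textbook least-squares argument is small. The same identity gives a larger saving for finite-sample expert recovery. There it replaces a projection-stability estimate and two concentration arguments by one scalar estimate on a sphere, and it removes a cross term and a sample-size condition from the guarantee.
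\end{abstract}

\section{Introduction}
\label{sec:intro}

A model fitted to a mixture of tasks is a compromise among them. \citet{salehi} study this compromise when every client in a federation mixes the same $M$ tasks in its own proportions $\alpha_i$. Their central result, Theorem~1 of that paper, identifies the client optimum as the barycenter $\sum_m\alpha_{im}\theta_m^*$ of the task optima. Their recovery, identifiability, and routing theorems are built on this formula.

The original proof has five steps. It splits the risk by task, separates the noise, evaluates each quadratic term, solves a matrix gradient equation, and checks that a Kronecker-product Hessian is positive definite. To identify a minimizer, however, it is enough to compare two adapters. Subtracting their losses before taking expectations cancels every term that is quadratic in the task optimum or the noise. The remaining expression is affine in the task optimum and can be averaged directly. This note makes two contributions.
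\begin{itemize}
\item \textbf{Barycenters from one identity.} We prove the barycentric theorem under its original hypotheses by one factorization and one average (Theorem~\ref{thm:mixture}). The proof invokes no auxiliary result.
\item \textbf{Recovery from the same identity.} Comparing adapters with the upload of a near-pure client gives the population recovery bound (Theorem~\ref{thm:recovery}) and a shorter proof of a stronger finite-sample bound (Theorem~\ref{thm:finite}).
\end{itemize}

\paragraph{Closest work.}
When the task is independent of the input, the barycentric formula appears in work on mixtures of regressions \citep{chaganty}, with related formulations in \citet{maximin} and \citet{fedem}. Subtracting the objective at the mean is also how \citet{banerjee} identify Bregman centroids, and factoring a difference of squared losses is routine in learning theory \citep[e.g.,][Eq.~(2.5)]{lecue}. The shortest earlier route we know to the full theorem is the textbook one: verify the normal equations and apply Pythagoras. Our proof merges these two steps but rests on the same cancellation. It is thus a streamlining of that argument, and we do not claim a conceptually different proof. Appendix~\ref{app:related} compares the approaches.

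\section{Problem Formulation}
\label{sec:problem}

We use the setting of \citet{salehi}. Client $i\in[N]$ has distribution $\sum_{m=1}^M\alpha_{im}\mathcal P_m$, where the $\mathcal P_m$ are task distributions on $\mathcal X\times\R^l$ and the weights are nonnegative and sum to one. Given fixed maps $f_0:\mathcal X\to\R^l$ and $\phi:\mathcal X\to\R^r$, an adapter $\theta\in\R^{l\times r}$ has loss, task risk, and client risk
\[
\ell_\theta:=\|f_0(x)+\theta\phi(x)-y\|_2^2,\qquad
\cL_m(\theta):=\E_m[\ell_\theta],\qquad
\cL_i:=\sum\nolimits_m\alpha_{im}\cL_m .
\]
Here $\E_m$ is expectation under $\mathcal P_m$. The index $i$ always denotes a client, and $m,k$ denote tasks. We abbreviate $\phi(x)$ to $\phi$.

\section{A Comparison Identity for Task Mixtures}
\label{sec:theory}

We state the barycentric theorem first and then its consequences for expert recovery. All proofs are in Appendix~\ref{app:theory}.

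\subsection{Barycentric Form of Client Optima}

\begin{assumption}[Linear Tasks with a Shared Second Moment]
\label{ass:linear}
For every task $m$: \emph{(i)} under $\mathcal P_m$, $y=f_0(x)+\theta_m^*\phi+\zeta_m$, where $\E_m[\zeta_m\mid x]=0$ and $\E_m[\zeta_m\zeta_m^\top\mid x]=\sigma_m^2I_l$; \emph{(ii)} $\E_m[\phi\phi^\top]=\Phi$ does not depend on $m$; \emph{(iii)} $\Phi\succ0$.
\end{assumption}

Parts (ii) and (iii) say that all tasks induce the same inner product on adapters,
\begin{equation}
\langle A,B\rangle_\Phi:=\E_m\langle A\phi,B\phi\rangle=\operatorname{tr}(A\Phi B^\top).
\label{eq:inner}
\end{equation}
We write $\|\cdot\|_\Phi$ for its norm. The input distributions themselves may differ across tasks.

\begin{theorem}[Client Optima Are Barycenters]
\label{thm:mixture}
Let Assumption~\ref{ass:linear} hold and put $\bar\theta_i:=\sum_m\alpha_{im}\theta_m^*$. For every $\theta\in\R^{l\times r}$,
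\[
\cL_i(\theta)-\cL_i(\bar\theta_i)=\|\theta-\bar\theta_i\|_\Phi^2 .
\]
In particular, $\cL_i$ has exactly one minimizer, namely $\theta_i^*=\bar\theta_i$.
\end{theorem}

The last sentence is Theorem~1 of \citet{salehi}. The proof averages the identity $\cL_m(\theta)-\cL_m(a)=\langle\theta-a,\,\theta+a-2\theta_m^*\rangle_\Phi$ over $m$ at $a=\bar\theta_i$. We next take $a$ to be the upload of a near-pure client.

\subsection{Expert Recovery from Anchor Clients}

Let $D:=\max_{m,k}\|\theta_m^*-\theta_k^*\|_\F$ and $\kappa:=\sigma_{\max}(\Phi)/\sigma_{\min}(\Phi)$.

\begin{assumption}[Anchor Clients]
\label{ass:anchor}
For some $\varepsilon\in[0,1/2)$, every task $m$ has a client $i_m$ with $\alpha_{i_m,m}\ge1-\varepsilon$.
\end{assumption}

\begin{theorem}[Recovery from Population Risks]
\label{thm:recovery}
Under Assumptions~\ref{ass:linear} and~\ref{ass:anchor}, the minimizer $\theta_m^{\mathrm{ext}}$ of $\cL_m$ over $\operatorname{conv}\{\theta_i^*:i\in[N]\}$ satisfies $\|\theta_m^{\mathrm{ext}}-\theta_m^*\|_\F\le\kappa^{1/2}\varepsilon D$.
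\end{theorem}

This is Theorem~2 of \citet{salehi}, and the comparison with the anchor is their argument. We show that this comparison still suffices when both the uploads and the task risk are estimated.

\begin{assumption}[Estimated Uploads and Public Samples]
\label{ass:finite}
The uploads satisfy $\|\hat\theta_i-\theta_i^*\|_\F\le\delta_{\mathrm{loc}}$ for all $i$. The empirical risk $\hL_m$ averages the loss over $n\ge1$ i.i.d.\ samples from $\mathcal P_m$, drawn independently of the uploads. Almost surely, $\|\phi\|_2\le Q$ and $\E_m[e^{\langle z,\zeta_m\rangle}\mid x]\le e^{\sigma_m^2\|z\|_2^2/2}$ for all $z\in\R^l$.
\end{assumption}

\begin{theorem}[Recovery from Finite Samples]
\label{thm:finite}
Let Assumptions~\ref{ass:linear}--\ref{ass:finite} hold. Fix a task $m$ and $\delta\in(0,1)$, and condition on the uploads. Let $K$ be their convex hull and $d\le N-1$ its dimension. Put $R:=D+\delta_{\mathrm{loc}}$ and $v:=(\sigma_m^2+Q^2R^2)^{1/2}$. With probability at least $1-\delta$, every $\theta\in K$ with $\hL_m(\theta)\le\hL_m(\hat\theta_{i_m})$ satisfies
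\begin{equation}
\|\theta-\theta_m^*\|_\F\le
\kappa^{1/2}(\varepsilon D+\delta_{\mathrm{loc}})
+20\,v\sqrt{\frac{d+\log(2/\delta)}{n\,\sigma_{\min}(\Phi)}} .
\label{eq:finite}
\end{equation}
\end{theorem}

Applied to a minimizer of $\hL_m$ over $K$, this implies Proposition~3 of \citet{salehi}. That proposition has the larger quantity $\sqrt{(2\varepsilon D+\delta_{\mathrm{loc}})\delta_{\mathrm{loc}}}$ in place of $\delta_{\mathrm{loc}}$ in the first term, and an unspecified constant in the second. It also requires $n\gtrsim Q^2(d+\log(2/\delta))/\sigma_{\min}(\Phi)$. Theorem~\ref{thm:finite} further covers a server that just selects the single upload with the least public loss.

\section{Conclusion and Future Work}

Under a shared feature second moment, risk differences are affine in the task optimum. This fact proves the barycentric theorem, and its pointwise form drives the recovery analysis. The recovery bounds compare only with an anchor, so they cannot distinguish the best convex combination from the best single upload. Guarantees that quantify the benefit of combining uploads would be a natural next step.

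\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2005)]{banerjee}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh.
Clustering with Bregman divergences.
\emph{Journal of Machine Learning Research}, 6:1705--1749, 2005.

\bibitem[B\"uhlmann and van~de Geer(2011)]{bvdg}
P.~B\"uhlmann and S.~van~de Geer.
\emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Chaganty and Liang(2013)]{chaganty}
A.~T. Chaganty and P.~Liang.
Spectral experts for estimating mixtures of linear regressions.
In \emph{ICML}, 2013. arXiv:1306.3729.

\bibitem[Hansen(2022)]{hansen}
B.~E. Hansen.
\emph{Econometrics}. Princeton University Press, 2022.

\bibitem[Jin et~al.(2023)]{regmean}
X.~Jin, X.~Ren, D.~Preotiuc-Pietro, and P.~Cheng.
Dataless knowledge fusion by merging weights of language models.
In \emph{ICLR}, 2023.

\bibitem[Koltchinskii(2006)]{koltchinskii}
V.~Koltchinskii.
Local Rademacher complexities and oracle inequalities in risk minimization.
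\emph{Annals of Statistics}, 34:2593--2656, 2006.

\bibitem[Lecu\'e(2013)]{lecue}
G.~Lecu\'e.
Empirical risk minimization is optimal for the convex aggregation problem.
\emph{Bernoulli}, 19(5B):2153--2166, 2013.

\bibitem[Marfoq et~al.(2021)]{fedem}
O.~Marfoq, G.~Neglia, A.~Bellet, L.~Kameni, and R.~Vidal.
Federated multi-task learning under a mixture of distributions.
In \emph{NeurIPS}, 2021. arXiv:2108.10252.

\bibitem[Meinshausen and B\"uhlmann(2015)]{maximin}
N.~Meinshausen and P.~B\"uhlmann.
Maximin effects in inhomogeneous large-scale data.
\emph{Annals of Statistics}, 43(4):1801--1830, 2015.

\bibitem[Salehi et~al.(2026)]{salehi}
H.~A. Salehi, M.~Mahdavi, A.~A. Mahyari, and M.~H. Amini.
From task mixtures to specialized experts.
arXiv:2610.00580, 2026.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Xu et~al.(2026)]{ace}
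B.~Xu, H.~Wu, H.~Lin, W.~Huang, B.~Zhu, Y.~Shu, and C.~Qin.
ACE-Merging: Data-free model merging with adaptive covariance estimation.
arXiv:2603.02945, 2026.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Mixtures with a Common Input Distribution.}
\citet{chaganty} observe that the residual at the barycenter has conditional mean zero when the task is independent of the input. Proposition~2.1 of \citet{fedem} likewise assumes identical input marginals. This short argument does not prove Theorem~\ref{thm:mixture} in full. For example, take $l=r=1$, $f_0=0$, and $\phi(x)=x$, with $x=1$ under task~1 and $x=-1$ under task~2. Both tasks have $\Phi=1$, but a mixed client's conditional mean at $x=1$ is the first task's parameter, not the barycenter.

\paragraph{Pooled Least Squares and Model Merging.}
One route to the full theorem evaluates each task risk as a quadratic and then minimizes the average, by calculus or by the weighted variance identity. \citet{salehi} follow this route. The same quadratics define the pooled coefficients of \citet{maximin} and underlie covariance-weighted merging \citep{regmean,ace}. A second route shows that a residual orthogonal to the features characterizes the best linear predictor \citep[Chapter~2]{hansen}, and then checks orthogonality at the barycenter. Each route has a computation and an optimality argument. In Appendix~\ref{app:geometry}, the computation already ends in a squared norm.

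\paragraph{Least Squares over a Convex Hull.}
Expert extraction is an instance of convex aggregation. Excess risk of order $d/n$ is known for bounded scalar responses \citep{koltchinskii,lecue}, so the rate in Theorem~\ref{thm:finite} is not new. The proof given by \citet{lecue} uses Talagrand's inequality, symmetrization, contraction, and peeling. \citet{salehi} use two intermediate minimizers, a H\"older estimate for projections onto a perturbed hull, a matrix Chernoff bound, and a Bernstein bound on a net. Of these, we keep only a scalar bound on a net, which we derive directly. Moving along a segment to localize a convex estimator is a standard device \citep[Chapter~6]{bvdg}, as is bounding a quadratic form on a net \citep[Chapter~4]{vershynin}.

\section{Theoretical Results and Proofs}
\label{app:theory}

\subsection{The Barycentric Theorem}
\label{app:geometry}

\paragraph{Proof of Theorem~\ref{thm:mixture}.}
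For any adapters $\theta$ and $a$, the factorization $\|p\|_2^2-\|q\|_2^2=\langle p-q,p+q\rangle$ gives, under $\mathcal P_m$,
\begin{equation}
\ell_\theta-\ell_a=\bigl\langle(\theta-a)\phi,\ (\theta+a-2\theta_m^*)\phi-2\zeta_m\bigr\rangle .
\label{eq:pointwise}
\end{equation}
Both $\phi$ and $\zeta_m$ are square integrable and $\E_m[\zeta_m\mid x]=0$, so taking expectations gives
\begin{equation}
\cL_m(\theta)-\cL_m(a)=\langle\theta-a,\ \theta+a-2\theta_m^*\rangle_\Phi .
\label{eq:compare}
\end{equation}
Averaging with weights $\alpha_{im}$ replaces $\cL_m$ by $\cL_i$ and $\theta_m^*$ by $\bar\theta_i$. At $a=\bar\theta_i$ the right side is then $\|\theta-\bar\theta_i\|_\Phi^2$, which is positive for $\theta\ne\bar\theta_i$ because $\Phi\succ0$. \qed

\begin{remark}[Hypotheses used]
Of Assumption~\ref{ass:linear}(i), the proof needs only $\E_m\|\zeta_m\|_2^2<\infty$ and $\E_m[\zeta_m\phi^\top]=0$. Whenever $y-f_0(x)$ is square integrable, both hold for the residual of $\theta_m^*:=\E_m[(y-f_0(x))\phi^\top]\Phi^{-1}$. The proof therefore also covers misspecified tasks.
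\end{remark}

\subsection{Population and Finite-Sample Recovery}
\label{app:recovery}

We use three immediate consequences of the above. By \eqnref{eq:inner},
\begin{equation}
\sigma_{\min}(\Phi)\|A\|_\F^2\le\|A\|_\Phi^2\le\sigma_{\max}(\Phi)\|A\|_\F^2 .
\label{eq:norms}
\end{equation}
Next, \eqnref{eq:compare} can be written as
\begin{equation}
\cL_m(\theta)-\cL_m(a)=\|\theta-\theta_m^*\|_\Phi^2-\|a-\theta_m^*\|_\Phi^2 .
\label{eq:distances}
\end{equation}
Finally, Theorem~\ref{thm:mixture} gives
\begin{equation}
\|\theta_i^*-\theta_m^*\|_\F=\Bigl\|\sum\nolimits_{k\ne m}\alpha_{ik}(\theta_k^*-\theta_m^*)\Bigr\|_\F\le(1-\alpha_{im})D .
\label{eq:anchor}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:recovery}.}
The anchor $\theta_{i_m}^*$ is feasible, so \eqnref{eq:distances} gives $\|\theta_m^{\mathrm{ext}}-\theta_m^*\|_\Phi\le\|\theta_{i_m}^*-\theta_m^*\|_\Phi$. Now apply \eqnref{eq:norms} and \eqnref{eq:anchor}. \qed

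\paragraph{Proof of Theorem~\ref{thm:finite}.}
Set
\[
a:=\hat\theta_{i_m},\qquad b:=\|a-\theta_m^*\|_\Phi,\qquad
\rho:=20v\sqrt{\frac{d+\log(2/\delta)}{n}},\qquad s:=2b+\rho .
\]
By \eqnref{eq:norms} and \eqnref{eq:anchor}, we have $b\le\sigma_{\max}(\Phi)^{1/2}(\varepsilon D+\delta_{\mathrm{loc}})$, and all of $K$ lies within Frobenius distance $R$ of $\theta_m^*$. It suffices to show that the adapters in the statement satisfy
\begin{equation}
\sigma_{\min}(\Phi)^{1/2}\|\theta-\theta_m^*\|_\F\le b+\rho .
\label{eq:goal}
\end{equation}
This is automatic if $d=0$, when $K=\{a\}$, or if $b+\rho\ge\sigma_{\min}(\Phi)^{1/2}R$. Assume neither holds. Then $R>0$, and $Q>0$ because $\Phi\succ0$, so $v,\rho>0$.

\medskip\noindent
\textbf{Step 1. Move to a sphere.}
Define
\begin{align*}
S&:=\{\theta\in\operatorname{aff}K:\|\theta-\theta_m^*\|_\Phi=b+\rho\},\\
Z(\theta)&:=\bigl[\hL_m(\theta)-\hL_m(a)\bigr]-\bigl[\cL_m(\theta)-\cL_m(a)\bigr].
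\end{align*}
The set $S$ is a $\Phi$-sphere in the $d$-dimensional space $\operatorname{aff}K$, with $a$ strictly inside. Since $b+\rho<\sigma_{\min}(\Phi)^{1/2}R$, its points lie within Frobenius distance $R$ of $\theta_m^*$.

Suppose some $\theta\in K$ with $\hL_m(\theta)\le\hL_m(a)$ violates \eqnref{eq:goal}. Then $\|\theta-\theta_m^*\|_\Phi>b+\rho$, so the segment from $a$ to $\theta$ meets $S$. At that point the first bracket in $Z$ is nonpositive by convexity. The second equals $(b+\rho)^2-b^2=\rho s$ by \eqnref{eq:distances}. A violation therefore forces $Z_*:=\max_S|Z|\ge\rho s$.

\medskip\noindent
\textbf{Step 2. Pass to a net.}
Parametrize $S$ affinely by unit vectors $u\in\R^d$. Since $Z$ is a polynomial of degree at most two, on $S$ it has the form $u^\top Hu+g^\top u$ with $H$ symmetric. The constant term is absorbed into $H$ using $u^\top u=1$. Comparing $u$ with $-u$ gives $\|H\|_{\mathrm{op}}\le Z_*$ and $\|g\|_2\le Z_*$, so $Z$ is $3Z_*$-Lipschitz in $u$ on the unit sphere.

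Fix a maximal $\frac16$-separated set of unit vectors, independently of the sample. It has at most $13^d$ points, because the open balls of radius $\frac1{12}$ around them are disjoint and lie in a ball of radius $\frac{13}{12}$. Every unit vector is within $\frac16$ of this set, so one of its points has $|Z|\ge Z_*/2$.

\medskip\noindent
\textbf{Step 3. Bound one scalar average.}
Fix $\theta\in S$ and put $Y:=\ell_\theta-\ell_a$ and $w:=\|(\theta-a)\phi\|_2$. By \eqnref{eq:pointwise}, $Y=U-2\langle(\theta-a)\phi,\zeta_m\rangle$, where $U$ depends only on $x$ and $\E_mU=\E_mY$. Both $\theta$ and $a$ are within Frobenius distance $R$ of $\theta_m^*$, and their $\Phi$-distances to it sum to $s$. Hence
\[
|U|\le2QRw,\qquad w\le2QR,\qquad \E_m w^2=\|\theta-a\|_\Phi^2\le s^2 .
\]
For $|\lambda|\le1/(8v^2)$, the noise assumption gives $\E_m[e^{\lambda Y}\mid x]\le e^T$, where
\[
T:=\lambda U+2\lambda^2\sigma_m^2w^2,\qquad |T|\le\tfrac52|\lambda|QRw\le1 .
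\]
Using $e^T\le1+T+T^2$ for $|T|\le1$, we obtain
\[
\E_m e^{\lambda Y}\le1+\lambda\E_mY+\lambda^2\bigl(2\sigma_m^2+\tfrac{25}{4}Q^2R^2\bigr)s^2
\le\exp\bigl(\lambda\E_mY+8\lambda^2v^2s^2\bigr).
\]
Now $Z(\theta)$ is an average of $n$ independent copies of $Y-\E_mY$. Apply the exponential Markov inequality with $\lambda=\pm\rho/(32v^2s)$, which is admissible because $\rho\le s$. This gives
\[
\Pr\bigl(|Z(\theta)|\ge\rho s/2\bigr)\le2\exp\Bigl(-\frac{n\rho^2}{128v^2}\Bigr)\le\delta e^{-3d}.
\]
By Steps 1 and 2, a violation of \eqnref{eq:goal} requires this event at one of at most $13^d\le e^{3d}$ fixed points. A union bound proves \eqnref{eq:finite}. \qed

\end{document}
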